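\documentclass[12pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Centralized Synthesis Does Not Beat Local Passivation: Decentralized LTI Control of Worst-case Networks with Scalar Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized controllers for diffusively coupled discrete-time systems can be synthesized locally, by making each subsystem passive with respect to a virtual output. We ask what is gained if a designer who knows the graph may instead give each subsystem its own linear time-invariant controller of any order. Performance is the decay rate of the largest local state, with a constant that is uniform over graphs of bounded weighted in-degree. For controllable subsystems with scalar coupling, we prove that nothing is gained in the worst case: the optimal rate is the one certified by a local passivity inequality with a static gain. Equality already holds on directed graphs with a fixed number of neighbours, which depends on the subsystem and the degree bound. On these graphs, any faster rate forces a constant that grows as a power of the network size. Equality also holds on undirected graphs when the number of neighbours is unrestricted. For identical subsystems with vector coupling, a single graph-independent dynamic controller comes arbitrarily close to the worst-case rate of centralized synthesis. An example shows that passivation can be beaten by an arbitrarily large factor on rings, or with periodic controllers.
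\end{abstract}

\section{Introduction}

Passivity allows the controllers of a large network to be designed one subsystem at a time. A discrete-time subsystem without feedthrough cannot be passive, so Aboudonia, Martinelli and Lygeros \cite{aml} proposed to passivate a virtual output, whose feedthrough is limited by the inverse of the coupling strength. Each static gain is then found from a local semidefinite program. The conditions were relaxed in \cite{mal}. Both works give sufficient conditions, and \cite{aml} mentions the alternative of computing the decentralized controllers centrally. This raises the question studied here. When the local program is infeasible, can a designer who knows the whole network succeed?

There are reasons to expect so. A given network can be stabilized by decentralized linear time-invariant (LTI) controllers whenever its fixed modes are stable \cite{wd}. Giving different controllers to identical vehicles improves the stability margin of a platoon \cite{bmh}, and whether such mistuning improves asymptotic $H_2$ performance is asked in \cite{bjmp}. Limited model information is also known to be costly in linear quadratic control \cite{ld}.

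The converse results known to us do not settle the question. Converse passivity theorems \cite{kv} choose a destabilizing environment after the controller is fixed. The same order of choices underlies the modal test for identical controllers \cite{fm}. The work \cite{pl} quantifies the conservatism of stability certificates built from local information. In our problem the graph is chosen first, and the controllers may exploit it. Averaging over symmetries shows that spatial variation does not help when the controller structure is free \cite{bpd}, but averaging closed loops destroys decentralization. The string instability bounds of \cite{mb} do allow different controllers, but they rely on the integrators in vehicle models and do not determine the optimal rate of a general subsystem.

We show that, for scalar coupling, the local passivity inequality gives exactly the best size-independent decay rate that centrally designed decentralized LTI controllers can guarantee over all networks. The state is measured by its largest local component. The main result, Theorem~\ref{thm:dir}, is that the advantage of centralized synthesis is exactly zero already for directed graphs with a fixed finite number of neighbours, with no bound on the order or the gain of the controllers. Its proof combines an integral inequality satisfied by every local closed loop with an opposite inequality satisfied by every sufficiently good expander. Theorem~\ref{thm:undir} treats undirected graphs and vector coupling, with no bound on the number of neighbours.

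Section~2 states the problem. Section~3 presents the local program. Section~4 proves that centralized synthesis cannot improve on it. Section~5 examines the hypotheses on an example, and Section~6 concludes.

\section{Problem Formulation}

We consider $M$ copies of a real subsystem,
\begin{equation}\label{eq:sys}
x_i^+=Ax_i+Bu_i+Fv_i,\qquad y_i=Cx_i,\qquad v_i=\sum_{j\ne i}l_{ij}(y_j-y_i),
\end{equation}
where $(A,B)$ is controllable and $y_i,v_i\in\mathbb R^m$. The coupling is \emph{scalar} if $m=1$, as in the DC microgrid of \cite{aml}. The dimensions of $x_i$ and $u_i$ are arbitrary. Non-identical subsystems are discussed at the end of Section~4.

We fix $d>0$. A \emph{network} is a choice of $M$ and of weights $l_{ij}\ge0$ with $\sum_j l_{ij}\le d$ for all $i$. It is undirected if $l_{ij}=l_{ji}$. If $L$ is its Laplacian, then $W=I-L/d$ is row stochastic. With $\hat A=A-dFC$ and $\hat F=dF$, the dynamics read
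\begin{equation}\label{eq:sys2}
x_i^+=\hat Ax_i+Bu_i+\hat Fr_i,\qquad r_i=y_i+v_i/d=\sum_jW_{ij}y_j .
\end{equation}
The controllers are decentralized and LTI,
\begin{equation}\label{eq:ctrl}
u_i(t)=\sum_{\tau=0}^tK_{i,\tau}\,x_i(t-\tau).
\end{equation}
This covers dynamic controllers of any order, stable or not, started at rest. The real matrices $K_{i,\tau}$ may depend on $i$ and on the whole network. We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces. For $\rho>0$, let $\Gamma_\rho\in[1,\infty]$ be the least constant such that
\[
\max_i|x_i(t)|\le\Gamma_\rho\,\rho^t\max_i|x_i(0)|\quad\text{for all $t\ge0$ and all initial states.}
\]

\begin{definition}
The rate $\rho$ is attained on a class of networks if there is $c<\infty$ such that every network in the class admits controllers \eqref{eq:ctrl} with $\Gamma_\rho\le c$.
\end{definition}

We describe a controller by its local closed loop, as in system level synthesis \cite{wmd}. Signals and filters are formal power series in the delay $s$, and $Y_t$ denotes the coefficient of $s^t$ in $Y$. A \emph{response} is a real matrix series $X$ such that
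\begin{equation}\label{eq:resp}
X_0=I,\qquad X_{t+1}=\hat AX_t+BU_t\quad\text{for some matrices }U_t .
\end{equation}
The controller $K_i(s)$ has the response $X_i=(I-s\hat A-sBK_i)^{-1}$, and every response arises in this way, from $K=UX^{-1}$. Averages and coefficientwise limits of responses are responses. Since $x_i=X_i(x_i(0)+s\hat Fr_i)$, the transfer function from $r_i$ to $y_i$ is
\[
\Theta_i=sCX_i\hat F ,
\]
and the map from $x_j(0)$ to $x_i$ in the network is a sum over walks,
\begin{equation}\label{eq:walk}
\Phi_{ij}=\sum_{n\ge0}\ \sum_{i=i_0,i_1,\dots,i_n=j}W_{i_0i_1}\cdots W_{i_{n-1}i_n}\;X_{i_0}(s\hat FC)X_{i_1}\cdots(s\hat FC)X_{i_n}.
\end{equation}
A walk of length $n$ contributes only to orders $t\ge n$.

Fix $K_0$ such that $A_0=\hat A+BK_0$ is nilpotent. The \emph{truncation} of a response at time $\ell$ keeps $X_0,\dots,X_\ell$ and continues with $X_{\ell+j}=A_0^jX_\ell$. It is a polynomial response. If $|X_t|\le\Gamma\rho^t$ for $t\le\ell$, then the truncation satisfies $|X_t|\le c\,\Gamma\rho^t$ for all $t$, where $c$ depends only on $A_0$ and $\rho$. The polynomial responses are exactly
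\begin{equation}\label{eq:youla}
X=(I-sA_0)^{-1}(I+sBQ),\qquad Q\text{ a real polynomial matrix}.
\end{equation}

\section{Decentralized Synthesis}

The two lemmas of this section are standard arguments, included to fix the benchmark. Following \cite{aml}, we use a virtual output, with the feedthrough set to $1/(2d)$:
\[
z=y+\frac{v}{2d},\qquad z^\top v=\frac d2\big(|r|^2-|y|^2\big).
\]
We look for a gain $u=Kx$ and a storage function $V(x)=\frac d2x^\top E^{-1}x$, $E\succ0$, such that
\begin{equation}\label{eq:pass}
\rho^{-2}V(x^+)-V(x)<z^\top v\qquad\text{for all }(x,v)\ne0 .
\end{equation}
With $G=KE$, a Schur complement turns this into the linear matrix inequality
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
E&0&(\hat AE+BG)^\top&EC^\top\\
0&I&\hat F^\top&0\\
\hat AE+BG&\hat F&\rho^2E&0\\
CE&0&0&I
\end{bmatrix}\succ0 .
\end{equation}
For $\rho=1$ this is a strict form of the passivity condition of \cite{aml}, without the diagonal dominance constraints on the dissipation rate; compare \cite[Theorem~2]{mal}. The inequality is feasible for large $\rho$, and feasibility is open and monotone in $\rho$. Hence it is feasible exactly on an interval $(\rho_\star,\infty)$. The number $\rho_\star\ge0$ can be computed from local data by bisection.

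\begin{lemma}\label{lem:suff}
If $(E,G)$ solves \eqref{eq:lmi}, then the static gain $K=GE^{-1}$ attains the rate $\rho$ on the class of all networks.
\end{lemma}

\begin{proof}
Put $N(x)=x^\top E^{-1}x$. Since \eqref{eq:pass} is strict, there is $\varepsilon\in(0,1)$ with
\[
\rho^{-2}N(x_i^+)+|y_i|^2\le N(x_i)+(1-\varepsilon)|r_i|^2 .
\]
Let $Y_i=\sum_{t<T}\rho^{-2t}|y_i(t)|^2$ and $a=\max_iN(x_i(0))$. Summing over time and using $|r_i|^2\le\sum_jW_{ij}|y_j|^2$ gives
\[
\rho^{-2T}N(x_i(T))+Y_i\le a+(1-\varepsilon)\max_jY_j .
\]
Thus $\max_jY_j\le a/\varepsilon$, and then $N(x_i(T))\le\rho^{2T}a/\varepsilon$.
\end{proof}

The next lemma is the familiar fact that static gains suffice in $H_\infty$ state feedback (see, e.g., \cite{ga}).

\begin{lemma}\label{lem:static}
If a polynomial response satisfies $|\Theta(s)|<1$ on the circle $|s|=1/\rho$, then $\rho>\rho_\star$.
\end{lemma}

\begin{proof}
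Let $T$ be the degree of $X$, $\mathcal X=[X_0\ \cdots\ X_T]$ and $\mathcal U=[U_0\ \cdots\ U_T]$. Let $S$ be the block down-shift and $\mathcal F=[\hat F^\top\ 0\ \cdots\ 0]^\top$. Then $\mathcal XS=\hat A\mathcal X+B\mathcal U$, $\mathcal X\mathcal F=\hat F$ and $\Theta=sC\mathcal X(I-sS)^{-1}\mathcal F$. Since $S$ is nilpotent, the bounded real lemma gives $\mathcal E\succ0$ with
\[
\begin{bmatrix}S\\ C\mathcal X\end{bmatrix}\mathcal E\begin{bmatrix}S\\ C\mathcal X\end{bmatrix}^\top+\diag(\mathcal F\mathcal F^\top,0)\prec\diag(\rho^2\mathcal E,I).
\]
Multiply on the left by $\diag(\mathcal X,I)$, which has full row rank, and on the right by its transpose. Set $E=\mathcal X\mathcal E\mathcal X^\top$ and $G=\mathcal U\mathcal E\mathcal X^\top$. Because $\mathcal E\succeq\mathcal E\mathcal X^\top E^{-1}\mathcal X\mathcal E$, we obtain
\[
\begin{bmatrix}\hat AE+BG\\ CE\end{bmatrix}E^{-1}\begin{bmatrix}\hat AE+BG\\ CE\end{bmatrix}^\top+\diag(\hat F\hat F^\top,0)\prec\diag(\rho^2E,I),
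\]
which is equivalent to \eqref{eq:lmi}.
\end{proof}

\section{Centralized Synthesis}

Until the end of the proof of Theorem~\ref{thm:dir}, we assume $m=1$ and $\rho_\star>0$. Then $C$ and $F$ are nonzero by Lemma~\ref{lem:static}. By \eqref{eq:youla}, the transfer functions of polynomial responses form the affine set
\[
\mathcal T=\theta+\beta\,\mathbb R[s].
\]
Here $\theta=sC(I-sA_0)^{-1}\hat F$, and $\beta$ is the greatest common divisor of the entries of $s^2C(I-sA_0)^{-1}B$. It is nonzero by controllability. Let $\mathbb T_\star$ be the circle $|s|=1/\rho_\star$. Lemma~\ref{lem:static} gives
\begin{equation}\label{eq:peak}
\max_{\mathbb T_\star}|\Theta|\ge1\qquad\text{for all }\Theta\in\mathcal T .
\end{equation}

This alone does not constrain a central designer, who can put the peak of one subsystem at frequencies where its neighbours have a very small gain. On a graph with a fixed number of neighbours, we need a version of \eqref{eq:peak} that counts both large and small gains on a logarithmic scale. For $\alpha\in(0,1)$ and $\varepsilon>0$, define
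\[
\Psi_\alpha(\xi)=\frac1\alpha\log\big(1-\alpha+\alpha e^\xi\big),\qquad \Xi(\xi)=\Psi_\alpha(\xi)+\varepsilon\xi .
\]
The slope of $\Xi$ lies between $\varepsilon$ and $\varepsilon+1/\alpha$. We write $\xi_+$ and $\xi_-$ for the positive and negative parts of $\xi$.

\begin{lemma}\label{lem:analytic}
Suppose that $|\theta|<1$ at every root of $\beta$ on $\mathbb T_\star$. Then there are $\alpha\in(0,1)$, $\varepsilon>0$ and a probability measure $\nu$ on $\mathbb T_\star$, with a continuous positive density, such that
\[
\int\Xi(\log|\Theta|)\,d\nu\ge0\qquad\text{for all }\Theta\in\mathcal T .
\]
\end{lemma}

\begin{proof}
Rescale $s$ so that $\mathbb T_\star$ is the unit circle, and let $d\omega$ be normalized arc length. All constants below are independent of $\Theta$. The facts on Hardy spaces that we use are in \cite{garnett}.

\emph{Step 1: the extremal function.} Write $\beta=\beta_0\beta_1$, where $\beta_0$ collects the roots in the open disc, and put
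\[
\gamma=\inf\{\|f\|_\infty:f\in\theta+\beta_0H^\infty\}.
\]
We claim that $\gamma\ge1$. Taking real parts of coefficients shows that \eqref{eq:peak} holds on all of $\theta+\beta\,\mathbb C[s]$. By the Hahn--Banach theorem, there is a complex measure $\mu$ of norm one that annihilates $\beta\,\mathbb C[s]$ and has $\int\theta\,d\mu\ge1$. By the F.~and M.~Riesz theorem, $\beta\,d\mu=h\,d\omega$ with $h\in H^1$ and $h(0)=0$. So $\mu$ is the sum of $(h/\beta)\,d\omega$ and of atoms at roots of $\beta$. The function $h/\beta_1$ is integrable and $\beta_1$ is outer, so $h/\beta_1\in H^1$. The absolutely continuous part of $\mu$ therefore annihilates $\beta_0H^\infty$, and it contributes at most $\gamma$ times its norm to $|\int\theta\,d\mu|$. Since $|\theta|<1$ at the atoms, $\gamma<1$ is impossible.

By the classical solution of the finite interpolation problem \cite{sarason}, the infimum is attained by $\gamma b$, where $b$ is a Blaschke product of degree $n<\deg\beta_0$. For a polynomial $f$, put $f^\#(s)=s^{\deg f}\,\overline{f(1/\bar s)}$. Write $b=g/g^\#$, where $g$ has degree $n$ and all its roots in the open disc. On the circle, define
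\[
\sigma=c_0|g|^2/|\beta_0|^2,\qquad d\nu=\sigma\,d\omega\Big/\!\int\sigma\,d\omega,
\]
with $c_0$ chosen so that $0<\sigma<1$. For $\Theta\in\mathcal T$, put $\psi=\Theta/(\gamma b)$ and $\xi=\log|\psi|$. On the circle,
\begin{equation}\label{eq:hol}
\sigma(\psi-1)=\frac{c_0}{\gamma}\,s^{\deg\beta_0-n}\,\frac{(g^\#)^2}{\beta_0^\#}\,\frac{\Theta-\gamma b}{\beta_0}.
\end{equation}
The right side is holomorphic on the closed disc and vanishes at $0$.

\emph{Step 2: large gains.} Jensen's inequality for the holomorphic function $1+\sigma(\psi-1)$ gives
\[
0\le\int\log|1-\sigma+\sigma\psi|\,d\omega\le\int\log(1-\sigma+\sigma e^\xi)\,d\omega .
\]
That is, $\int\Psi_\sigma(\xi)\,d\nu\ge0$. Let $\alpha=\frac12\min\sigma$ and $N(x)=x^2/(1+x)$. By concavity of the logarithm, $\Psi_\sigma\le\Psi_{2\alpha}$. The difference
\[
\Psi_\alpha(\xi)-\Psi_{2\alpha}(\xi)=\frac1{2\alpha}\log\frac{(1+\alpha(e^\xi-1))^2}{1+2\alpha(e^\xi-1)}
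\]
is positive for $\xi\ne0$, is asymptotic to $\alpha\xi^2/2$ at $0$, and is asymptotic to $\xi/(2\alpha)$ at $+\infty$. It is therefore at least $c_1N(\xi_+)$ for some $c_1>0$, and
\begin{equation}\label{eq:I1}
\int\Psi_\alpha(\xi)\,d\nu\ge c_1\int N(\xi_+)\,d\nu .
\end{equation}

\emph{Step 3: small gains.} Let $a=\int\xi_+d\nu$ and $a'=\int\xi_-d\nu$. Both are finite, since $\Theta$ is a nonzero polynomial. We show that
\begin{equation}\label{eq:I2}
a'-a\le c_2N(a).
\end{equation}
We may assume $a'>0$. Given $t\in[0,a')$, cut $\xi_-$ at a suitable level to obtain a bounded function $\eta$ with $0\le\eta\le\xi_-$ and $\int\eta\,d\nu=t$. Let $f$ be the Herglotz integral of the bounded function $\eta-\xi_+$. Then $f\in H^2$, $e^f\in H^\infty$ and $|e^f\psi|\le1$ on the circle. By \eqref{eq:hol}, $\int e^fd\nu=\int e^f\psi\,d\nu$, which has modulus at most one. Hence
\[
t-a=\operatorname{Re}\int f\,d\nu\le\Big|\int(e^f-1-f)\,d\nu\Big| .
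\]
The density $\sigma$ extends to a rational function with no poles on the circle. The last integral can thus be moved to a fixed circle of radius less than one, on which $|f|\le c(t+a)$. It follows that
\begin{equation}\label{eq:quad}
t-a\le c_3(t+a)^2\qquad\text{whenever }0\le t\le a'\text{ and }t+a\le1,
\end{equation}
where the case $t=a'$ is obtained by continuity.

Let $a_0=\min\{1/3,1/(10c_3)\}$, and suppose first that $a\le a_0$. The value $t=2a_0$ violates the inequality in \eqref{eq:quad}, so $a'<2a_0$. Taking $t=a'$ gives $a'-a\le0.3(a'+a)$. Hence $a'\le2a$, and \eqref{eq:quad} yields $a'-a\le9c_3a^2$.

Suppose now that $a>a_0$. Since $\gamma>0$, there is a root $s_0$ of $\beta_0$ at which $\theta$ vanishes to an order $j\ge0$ smaller than the multiplicity of the root. Dividing $\Theta$ by the $j$th power of the Blaschke factor at $s_0$ gives a holomorphic function whose value at $s_0$ is nonzero and independent of $\Theta$. So the Poisson integral of $\xi$ at $s_0$ is bounded below by a constant. The Poisson kernel is comparable to $\sigma$, and thus $a'\le c(1+a)$. This proves \eqref{eq:I2} in both cases.

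Since $N$ is convex, \eqref{eq:I2} gives $\int\xi\,d\nu\ge-c_2\int N(\xi_+)\,d\nu$. With $\varepsilon=c_1/c_2$, this and \eqref{eq:I1} yield $\int\Xi(\xi)\,d\nu\ge0$. Finally, $\log|\Theta|\ge\xi$ because $\gamma\ge1$.
\end{proof}

The second inequality concerns only the graph. Let $J$ be the $M\times M$ matrix with all entries $1/M$. We write $\av{\phi}$ for the mean of the entries of a vector $\phi$, and we apply functions to vectors entrywise. The lemma is in the spirit of the sampling estimates for walks on expanders \cite{hlw}. Its particular features are that it has no error term and that it allows entries of any size.

\begin{lemma}\label{lem:graph}
For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is $\lambda_0>0$, independent of $M$, with the following property. If $W$ is doubly stochastic and $|W-J|\le\lambda_0$, then every positive vector $\phi$ satisfies
\[
\av{\Xi\Big(\log\frac{\phi}{W\phi}\Big)}\le0 .
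\]
\end{lemma}

\begin{proof}
Put $\lambda=|W-J|$, $\Lambda=\varepsilon+1/\alpha$ and $T=2\Lambda/\varepsilon>2$. Scale $\phi$ so that $f=\min\{\phi,T\}$ has mean one. Let
\[
\eta=\log\frac\phi f\ge0,\qquad\zeta=\log\frac{W\phi}{Wf}\ge0,\qquad D=\av{(f-1)^2}.
\]
The bounds on the slope of $\Xi$ give
\begin{equation}\label{eq:split}
\av{\Xi\Big(\log\frac\phi{W\phi}\Big)}\le\av{\Xi\Big(\log\frac f{Wf}\Big)}+\Lambda\av\eta-\varepsilon\av\zeta .
\end{equation}

\emph{Step 1: entries above $T$.} For $t\ge T$, let $\chi_t$ be the indicator of $\{\phi>t\}$ and let $\phi_t=\min\{\phi/t,1\}$. Then $\av{\phi_t}\le1/T$ and
\[
\eta=\int_T^\infty\chi_t\,\frac{dt}t,\qquad\zeta=\int_T^\infty\frac{W\chi_t}{W\phi_t}\,\frac{dt}t .
\]
The matrix $W-J$ annihilates constants and its range is orthogonal to them, so
\[
\av{(W\chi_t)(W\phi_t)}\le\frac{\av{\chi_t}}T+\frac{\lambda^2}2\Big(\av{\chi_t}+\av{(\phi_t-1/t)^2}\Big).
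\]
Using $1/x\ge2T-T^2x$ for $x>0$, we get
\[
\av{\frac{W\chi_t}{W\phi_t}}\ge T\av{\chi_t}-\frac{T^2\lambda^2}2\Big(\av{\chi_t}+\av{(\phi_t-1/t)^2}\Big).
\]
The integral $\int_T^\infty(\phi_t-1/t)^2\,dt/t$ equals $(f-1)^2/(2T^2)$ at entries with $\phi\le T$, and it is at most $\eta+1/2$ at the others. In both cases it is at most $\eta+(f-1)^2$. Therefore $\av\zeta\ge(T-T^2\lambda^2)\av\eta-T^2\lambda^2D/2$. If $T\lambda^2\le1/2$, then
\begin{equation}\label{eq:top}
\Lambda\av\eta-\varepsilon\av\zeta\le\varepsilon T^2\lambda^2D/2 .
\end{equation}

\emph{Step 2: the bounded vector $f$.} For a positive vector $h$ of mean one, put $H(h)=\av{h-1-\log h}=-\av{\log h}$. Since $f\le T$, Taylor's formula gives $D\le2T^2H(f)$. The vector $(1-\alpha)Wf+\alpha f$ has mean one, so the mean of its logarithm is nonpositive. Hence
\begin{equation}\label{eq:bulk}
\av{\Xi\Big(\log\frac f{Wf}\Big)}\le\Lambda H(Wf)-\varepsilon H(f).
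\end{equation}

It remains to bound $H(Wf)$. For $0<t\le1/e$, let $\chi$ be the indicator of $\{f\ge t\}$. Then $\av\chi\ge(1-t)/T\ge1/(2T)$ and $Wf\ge tW\chi$. Wherever $Wf<t/(4T)$, the vector $W\chi$ is more than $1/(4T)$ below its mean. The variance of $W\chi$ is at most $\lambda^2\av{1-\chi}$, so Chebyshev's inequality gives
\[
\av{\mathbf 1_{\{Wf<t/(4T)\}}}\le16T^2\lambda^2\av{\mathbf 1_{\{f<t\}}} .
\]
Integrating against $dt/t$ over $(0,1/e]$, we obtain
\[
\av{\Big(\log\frac1{4eT\,Wf}\Big)_+}\le16T^2\lambda^2\av{\Big(\log\frac1{ef}\Big)_+}\le16T^2\lambda^2H(f).
\]
There is a constant $c_T$ with $x-1-\log x\le c_T(x-1)^2+(\log\frac1{4eTx})_+$ for all $x>0$. Moreover, $\av{(Wf-1)^2}\le\lambda^2D$. Thus $H(Wf)\le(2c_T+16)T^2\lambda^2H(f)$.

By \eqref{eq:top} and \eqref{eq:bulk}, the right side of \eqref{eq:split} is at most $(c\lambda^2-\varepsilon)H(f)$, where $c$ depends only on $\alpha$ and $\varepsilon$. This is nonpositive for small $\lambda$.
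\end{proof}

Together, the two inequalities show that the peaks in \eqref{eq:peak} cannot be hidden on an expander.

\begin{lemma}\label{lem:perron}
There is $\lambda_0>0$, depending only on the subsystem and $d$, with the following property. If $W$ is doubly stochastic, $|W-J|\le\lambda_0$ and $\Theta_1,\dots,\Theta_M\in\mathcal T$, then $\diag(|\Theta_i(s_0)|)\,W$ has spectral radius at least one for some $s_0\in\mathbb T_\star$.
\end{lemma}

\begin{proof}
If $\beta$ has a root $s_0\in\mathbb T_\star$ with $|\theta(s_0)|\ge1$, the claim is immediate, since $\Theta_i(s_0)=\theta(s_0)$ for all $i$. Otherwise take $\alpha,\varepsilon,\nu$ from Lemma~\ref{lem:analytic} and $\lambda_0$ from Lemma~\ref{lem:graph}. Suppose that the spectral radius is less than one on all of $\mathbb T_\star$. At each point of the circle, $\phi=(I-\diag(|\Theta_i|)W)^{-1}\mathbf 1$ is positive and satisfies $|\Theta_i|<\phi_i/(W\phi)_i$. By Lemma~\ref{lem:graph}, $\sum_i\Xi(\log|\Theta_i|)<0$ there. Integration against $\nu$ contradicts Lemma~\ref{lem:analytic}.
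\end{proof}

Our networks are built from the Ramanujan graphs of Lubotzky, Phillips and Sarnak \cite{lps}. For each prime $p\equiv1\pmod4$ and infinitely many primes $q$, they construct a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices, of girth at least $2\log_pq$, whose normalized adjacency matrix $W_0$ satisfies $|W_0-J|\le2\sqrt p/(p+1)$.

\begin{theorem}\label{thm:dir}
Let $m=1$ and $\rho_\star>0$. There is an integer $k$, depending only on the subsystem and $d$, and a sequence of directed networks with $M\to\infty$, such that:
\begin{enumerate}
\item[(i)] every node has $k$ in-neighbours and $k$ out-neighbours, and all edges have weight $d/k$;
\item[(ii)] for every $\rho\in(0,\rho_\star)$ there are $\kappa>0$ and $M_0$ such that, on each of these networks with $M\ge M_0$, every choice of controllers \eqref{eq:ctrl} has $\Gamma_\rho\ge M^\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
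\emph{Step 1: the networks.} The nodes are the oriented edges of a Ramanujan graph as above. Let $P$ be the transition matrix of the non-backtracking walk on these edges, and put $W=P^2$. This matrix is doubly stochastic. Let $\ell$ be the largest integer such that $4\ell$ is less than the girth, and take $q$ large enough that $\ell\ge1$. Distinct non-backtracking paths of length at most $2\ell$ from a vertex have distinct endpoints. Hence (i) holds with $k=p^2$, and
\begin{equation}\label{eq:tree}
\text{for all $i,j$, at most one walk of $W$ of length at most $\ell$ leads from $i$ to $j$.}
\end{equation}

Let $P_0$ be the transition matrix that allows backtracking. It equals $p/(p+1)$ times $P$ plus $1/(p+1)$ times a permutation, so $|P^2-P_0^2|\le4/(p+1)$. Let $I_h$ and $I_t$ be the edge-to-head and edge-to-tail incidence matrices divided by $\sqrt{p+1}$. They are isometries, with $P_0=I_hI_t^\top$ and $I_t^\top I_h=W_0$. Thus $P_0^2-J=I_h(W_0-J)I_t^\top$, and
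\[
|W-J|\le(2\sqrt p+4)/(p+1).
\]
Fix $p$ so that this is at most the constant $\lambda_0$ of Lemma~\ref{lem:perron}, and let $q\to\infty$. Then $\ell$ is at least a fixed positive multiple of $\log M$.

\emph{Step 2: bounds up to time $\ell$.} Take any controllers with $\Gamma=\Gamma_\rho<\infty$. Below, $c$ depends only on the subsystem, $d$ and $\rho$. By \eqref{eq:walk} and \eqref{eq:tree}, $\Phi_{ii}$ agrees with $X_i$ up to order $\ell$. So $|X_{i,t}|\le\Gamma\rho^t$ for $t\le\ell$. Replace each $X_i$ by its truncation at time $\ell$. This leaves $\Phi$ unchanged up to order $\ell$, and now
\[
\Theta_i\in\mathcal T,\qquad|\Theta_{i,t}|\le c\,\Gamma\rho^t\quad\text{for all }t .
\]
Let $\Delta=\diag(\Theta_i)$, and let $\|\cdot\|_\infty$ denote the maximal absolute row sum. By \eqref{eq:walk},
\[
(I-\Delta W)^{-1}=I+s(I\otimes C)\,\Phi\,(I\otimes\hat F)\,W .
\]
The initial states $x_j(0)=\pm\hat F$ show that, for $t\le\ell$, the coefficient of $s^t$ in this series has $\|\cdot\|_\infty$-norm at most $c\,\Gamma\rho^t$.

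\emph{Step 3: alignment of phases.} By Lemma~\ref{lem:perron}, there is $s_0\in\mathbb T_\star$ at which $\diag(|\Theta_i(s_0)|)W$ has a Perron eigenvalue $\mu\ge1$, with an eigenvector $\phi\ne0$. Choose a constant complex diagonal matrix $\Omega$ with $|\Omega_{ii}|\le1$ and $\Omega_{ii}\Theta_i(s_0)=|\Theta_i(s_0)|/\mu$. Put
\[
Y=\Omega\Delta W,\qquad Z=(I-Y)^{-1},
\]
so that $Y(s_0)\phi=\phi$. Each $\Theta_i$ vanishes at $0$. By \eqref{eq:tree}, each entry of $Z$ therefore comes from at most one walk, up to order $\ell$. To that order it equals the same entry of $(I-\Delta W)^{-1}$ times a constant of modulus at most one. Consequently $\|Z_t\|_\infty\le c\,\Gamma\rho^t$ for $t\le\ell$. Also $\|Y_t\|_\infty\le c\,\Gamma\rho^t$ for all $t$.

The relation $Z(I-Y)=I$ gives the polynomial identity
\[
\Big(\sum_{t\le\ell}Z_ts^t\Big)\big(I-Y(s)\big)=I-\sum_{t\le\ell}\ \sum_{\tau>\ell-t}Z_tY_\tau\,s^{t+\tau}.
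\]
At $s=s_0$ the left side annihilates $\phi$. So the double sum has norm at least one, and
\[
1\le c^2\,\Gamma^2(\ell+1)\sum_{n>\ell}(\rho/\rho_\star)^n .
\]
Hence $\Gamma$ is at least a positive constant times $(\ell+1)^{-1/2}(\rho_\star/\rho)^{\ell/2}$. By Step~1, this proves (ii).
\end{proof}

If $\rho_\star>1$, we may take $\rho=1$. Then, whatever the controllers \eqref{eq:ctrl}, some initial state with $\max_i|x_i(0)|\le1$ drives a subsystem to a size that is a power of $M$.

We turn to undirected networks and to arbitrary $m$. When the number of neighbours is allowed to grow, a simpler argument applies, because the network averages the local responses.

\begin{theorem}\label{thm:undir}
Let $m\ge1$. Suppose that the rate $\rho$ is attained on the class of undirected regular networks with equal edge weights and weighted degree $d$. Then, for every $\rho'>\rho$, a single finite-order controller, used at every node, attains the rate $\rho'$ on the class of all networks. If $m=1$, then $\rho\ge\rho_\star$.
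\end{theorem}

\begin{proof}
Take a sequence of Ramanujan graphs along which both $p$ and the girth tend to infinity. Let $W=W_0$, and choose controllers with $\Gamma_\rho\le c$ on each graph.

For each fixed $t$, the matrices $X_{i,t}$ are bounded uniformly in $i$ and along the sequence. Indeed, by \eqref{eq:walk}, $\Phi_{ii,t}-X_{i,t}$ involves only walks of lengths $1,\dots,t$ and coefficients of order less than $t$. The walks of each length from $i$ have total weight one, so the claim follows by induction on $t$. After passing to a subsequence, $M^{-1}\sum_iX_i$ converges coefficientwise to a response $\bar X$.

Fix $n$, $t$ and a unit vector $w$. For a node $i$, start the nodes at distance $n$ from $i$ at $w$, and all other nodes at zero. Far along the sequence, a walk of length $n'\le t$ from $i$ ends at distance $n'$ unless it backtracks. The backtracking walks of that length have total weight at most $t/(p+1)$. By \eqref{eq:walk}, $x_i(t)$ therefore differs by $o(1)$, uniformly in $i$, from the coefficient of $s^t$ in the $i$th block of
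\[
\big[\diag(X_j)\,(W\otimes s\hat FC)\big]^n\diag(X_j)\,(\mathbf 1\otimes w).
\]
Each such coefficient thus has norm at most $c\rho^t+o(1)$. Average over $i$. Replacing each $W$ by $J$ changes the average by $O(|W-J|)=o(1)$. In the limit we obtain
\begin{equation}\label{eq:mean}
\big|\big[(s\bar X\hat FC)^n\bar X\big]_t\big|\le c\rho^t\qquad\text{for all }n,t\ge0 .
\end{equation}

Consider the submultiplicative norm $\|Y\|_{\rho'}=\sum_t|Y_t|(\rho')^{-t}$. The case $n=0$ of \eqref{eq:mean} shows that $\|\bar X\|_{\rho'}<\infty$ and that the truncations of $\bar X$ converge to it in this norm. The series in \eqref{eq:mean} has no terms of order less than $n$. So $\|(s\bar X\hat FC)^n\|_{\rho'}<1$ for some $n$, and the same inequality holds for some truncation $X$. If every node uses the rational controller $UX^{-1}$, then on any network
\[
\Phi=\sum_{j\ge0}W^j\otimes(sX\hat FC)^jX,\qquad\Gamma_{\rho'}\le\sum_{j\ge0}\|(sX\hat FC)^jX\|_{\rho'}<\infty .
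\]

Finally, $sX(s)\hat FC$ has spectral radius less than one on $|s|=1/\rho'$. For $m=1$ this spectral radius is $|\Theta(s)|$. Lemma~\ref{lem:static} then gives $\rho'>\rho_\star$ for every $\rho'>\rho$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $m=1$. The infimum of the attained rates equals $\rho_\star$ on each of the following classes:
\begin{enumerate}
\item[(a)] all networks;
\item[(b)] all undirected networks;
\item[(c)] all networks with at most $k$ in-neighbours and $k$ out-neighbours per node, for any sufficiently large fixed $k$.
\end{enumerate}
In particular, a rate less than one is attained on any one of these classes if and only if \eqref{eq:lmi} is feasible with $\rho=1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:suff} gives the upper bound. The lower bound is trivial if $\rho_\star=0$, and it follows from Theorems~\ref{thm:dir} and~\ref{thm:undir} otherwise. Feasibility with $\rho=1$ means that $\rho_\star<1$.
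\end{proof}

The corollary extends to networks assembled from a finite list of controllable subsystem types with scalar coupling, each with its own degree bound. The optimal rate is then the largest of their values $\rho_\star$. Indeed, the proof of Lemma~\ref{lem:suff} allows each node its own $E$, $K$ and $d$, and the lower bounds apply to the networks made of the worst type.

\section{Case Study}

We show that the conclusion depends both on the class of graphs and on time invariance. Let $a>d$, $\delta=a-d$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad F=\begin{bmatrix}1\\a\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Then $\theta=ds(1+\delta s)$ and $\beta=s^3$. By Schur's criterion, a holomorphic function $f_0+f_1s+\cdots$ of supremum norm less than one on the unit disc exists exactly when $|f_0|^2+|f_1|<1$. It can then be taken to be a polynomial. The bounded real lemma and Lemma~\ref{lem:static} give
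\[
\rho_\star=\sqrt{ad}.
\]
Both designs below attain every rate $\rho>d$, whatever the value of $a$. For instance, if $d=1/2$ and $a=8$, they attain all rates above $1/2$, while $\rho_\star=2$.

Consider first directed rings with edge weight $d$, in which each node has one in-neighbour. Let $g$ be a Taylor polynomial of $e^{\delta s}$, of degree at least one, with no zero in $|s|\le1/\rho$. Any real polynomial $\Pi=(ds)^N(1+N\delta s+O(s^2))$ is the product of $N-1$ copies of $ds\,g$ and of $\Pi/(ds\,g)^{N-1}$. Each factor is rational, holomorphic on that disc, and equal to $\theta+O(s^3)$. It is thus the transfer function of a response with $\|X\|_\rho<\infty$, obtained from \eqref{eq:youla} with a rational $Q$. So $N$ consecutive nodes can be given the overall transfer function $\Pi$.

Choose $N_0\ge2$ such that $\Pi_N=(ds)^N(1+N\delta s)$ satisfies $\|\Pi_N\|_\rho\le1/2$ for all $N\ge N_0$. Cut a ring with $M\ge N_0$ into blocks with lengths $N\in[N_0,2N_0)$, and give each block the transfer function $\Pi_N$. Only finitely many different controllers are used, and every complete block contributes a factor of norm at most $1/2$ to a walk. So \eqref{eq:walk} bounds $\Gamma_\rho$ independently of $M$. For each of the finitely many rings with $2\le M<N_0$, use one block, with $1-\Pi$ a Taylor polynomial of $e^{-\Pi_M}$ of high degree. Then $1-\Pi$ has no zero in the disc, and $\Gamma_\rho$ is finite. Hence $k=1$ does not suffice in Theorem~\ref{thm:dir}.

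Consider next periodic controllers, which are known to relax the constraints imposed by zeros \cite{ktp}. Write $x_i=(y_i,ay_i+e_i)$ and $u_i=a(ay_i+e_i)+\tilde u_i$. On any network,
\[
y^+=(\delta I+dW)y+e,\qquad e^+=\tilde u .
\]
For $N\ge2$, define the coefficients $c_j$ by
\[
(\mu-\delta)^{N-1}\big(\mu+(N-1)\delta\big)=\mu^N+\sum_{j\le N-2}c_j\mu^j .
\]
Let $\tilde u_i(nN+N-2)=\sum_{j\le N-2}c_j\,y_i(nN+j)$, and let $\tilde u_i=0$ at all other times. For $n\ge1$ we have $e(nN)=0$ and
\[
y((n+1)N)=(dW)^{N-1}(dW+N\delta I)\,y(nN).
\]
The row sums of this nonnegative matrix equal $d^{N-1}(d+N\delta)$, which is less than $\rho^N$ for large $N$. Hence a common clock beats $\rho_\star$ on all networks, and time invariance cannot be dropped from Corollary~\ref{cor:main}.

\section{Conclusions}

For controllable subsystems with scalar diffusive coupling, a local passivity inequality with a virtual output determines the best worst-case decay rate of decentralized LTI control in the maximum norm. Knowledge of the graph, controller memory and node-by-node tuning do not improve this rate, even on directed graphs with a sufficiently large fixed number of neighbours. Since they do improve it on rings, it would be useful to know on which side lattices and planar graphs fall. The smallest admissible $k$ in Theorem~\ref{thm:dir}, and a version of that theorem for vector coupling, are also left open.

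\end{document}
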